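\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\nm}{\textsc{n}}
\newcommand{\fs}{\textsc{f}}
\newcommand{\lin}{\textsc{l}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathcal I}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rs}{\rightsquigarrow}
\newcommand{\op}{o_{\pr}(1)}

\title{\bf An elementary proof of the randomization-based theory for
preliminary tests of covariate balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analysts of randomized trials often adjust for covariates only after a
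balance test rejects. Zhao and Ding (2023) showed that this rule is less
efficient than always using the fully interacted regression, can be less
efficient than never adjusting, and distorts confidence intervals and
randomization tests. Their proofs rest on the asymptotic theory of
rerandomization and on peakedness inequalities for truncated normal
distributions. We prove their efficiency theorem, under the same
assumptions, by writing the limits of all five competing estimators as one
normal variable plus an independent shift. The shifts are ordered pointwise
in absolute value, and the theorem follows from the sign of one derivative.
The same derivative and two explicit populations yield their coverage and
testing theorems. The only limit theorem we import is the central limit
theorem for a simple random sample.
\end{abstract}

\section{Introduction}

\subsection{Covariate adjustment after a balance test}

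A randomized allocation can leave the treatment groups visibly different at
baseline. Should the decision to adjust depend on how different they look?
The {\it preliminary-test} rule says that it should: report the difference
in means if a balance test passes, and a regression-adjusted estimate
otherwise. Senn (1989) and Permutt (1990) assessed this rule under Gaussian
models. Zhao and Ding (2023), henceforth ZD, assessed it with the allocation
as the only source of randomness. Their Theorem 1 ranks the resulting
estimators by efficiency, and their Theorems 2 and 3 describe the
consequences for confidence intervals and randomization tests.

The proof in ZD first finds the limiting distributions conditional on the
result of the test, by a conditional convergence lemma generalized from Li,
Ding, and Rubin (2018). These limits involve two truncated normal
distributions, which ZD compare with the standard normal in peakedness. One
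comparison, used for efficiency and overcoverage, is quoted from Li, Ding,
and Rubin (2018). The other, which explains undercoverage, is derived from
the Gaussian correlation inequality (Royen, 2014). The comparisons are then
carried through linear maps and convolutions (Dharmadhikari and Joag-Dev,
1988), and finally through mixtures.

\subsection{Our contributions}

First, we prove the efficiency theorem without any of these steps. We
realize all the limits on one probability space, where the theorem reduces
to comparing the columns of the table in Proposition~\ref{prop:limit}. No
property of a truncated distribution is needed.

Second, we obtain the coverage theorem from one formula, whose terms are
signed by the same monotonicity argument. ZD support their negative
statements by the form of the limits and by simulation. We prove these
statements with explicit populations, for every number of covariates,
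positive threshold, and nominal level.

The theorems are due to ZD, and our tools are classical. Splitting an
estimator into an imbalance term and an asymptotically independent remainder
is standard (Li, Ding, and Rubin, 2018; Li and Ding, 2020); Sarfati and
Vilfort (2026) use it for general diagnostic checks. Our monotonicity fact
is the one-dimensional case of the inequality of Anderson (1955). Li, Ding,
and Rubin (2018) established the non-strict form of Lemma~\ref{lem:delta}
and the polar representation behind our proof of it; see also de
Chaisemartin and D'Haultf{\oe}uille (2024) for general pre-tests. What we
add is the pointwise comparison, the resulting short derivation, and the
population in Example~\ref{ex}.

\subsection{Notation and definitions}

Let $\av f=N^{-1}\sum_{i=1}^Nf_i$ denote the average of $f$ over $N$ units,
$\ind(\cdot)$ the indicator function, and $\rs$ convergence in distribution.
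Let $\epsilon\sim\mathcal N(0,1)$ and
$D=(D_1,\ldots,D_J)^\top\sim\mathcal N(0,I_J)$ be independent. For
$\alpha\in(0,1)$, define $q$ by $\pr(|\epsilon|\le q)=1-\alpha$.

Suppose that $\sqrt N(\hat\theta_j-\theta)\rs T_j$ for $j=1,2$. As in ZD,
call $\hat\theta_1$ {\it more efficient} than $\hat\theta_2$, written
$\hat\theta_1\succeq\hat\theta_2$, if $\pr(|T_1|\le t)\ge\pr(|T_2|\le t)$
for all $t\ge0$. The relation is {\it strict} if the inequality is strict
for some $t$. All proofs are in the Supplementary Material that follows the
references.

\section{Setting of the completely randomized trial}

\subsection{Potential outcomes and regularity condition}

Unit $i$ has fixed potential outcomes $Y_i(0),Y_i(1)$ and covariates
$x_i\in\mathbb R^J$, with $J\ge1$ fixed and $\av x=0$. The estimand is the
average $\tau$ of the effects $\tau_i=Y_i(1)-Y_i(0)$. A simple random sample
of $N_1$ units receives $Z_i=1$, the other $N_0$ units receive $Z_i=0$, and
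we observe $Y_i=Y_i(Z_i)$. Write $e_z=N_z/N$, and let $\av f_z$ be the
average of $f$ over the arm $\{i:Z_i=z\}$. Throughout we assume the
following, which is Condition S2 of ZD.

\begin{condition}\label{cond}
As $N\to\infty$, (i) $e_1$ converges to a point of $(0,1)$; (ii) the first
and second population moments of $(Y_i(0),Y_i(1),x_i)$ converge, with
$\av{xx^\top}$ and its limit nonsingular; (iii) the fourth moments stay
bounded.
\end{condition}

\subsection{Regression estimators and their joint limit with the imbalance}

Let $\hat\tau_\nm$, $\hat\tau_\fs$, and $\hat\tau_\lin$ be the coefficients
of $Z_i$ in the least squares fits of $Y_i$ on $(1,Z_i)$, $(1,Z_i,x_i)$, and
$(1,Z_i,x_i,Z_ix_i)$. The subscripts stand for Neyman, Fisher, and Lin. Let
$\se_*$ be the corresponding Eicker--Huber--White standard error, and let
$\CI_*=[\hat\tau_*-q\,\se_*,\ \hat\tau_*+q\,\se_*]$. Imbalance is measured by
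\[
M=\hat\tau_x^\top\{\mathrm{cov}(\hat\tau_x)\}^{-1}\hat\tau_x,
\qquad \hat\tau_x=\av x_1-\av x_0 .
\]
Lemma~\ref{lem:joint} below is known (Freedman, 2008; Lin, 2013; Li and
Ding, 2020). ZD quote an equivalent result; we include a proof to keep the
argument self-contained.

\begin{lemma}\label{lem:joint}
There are constants $\sigma,b_*,s_*\ge0$, given in \eqref{eq:constants},
such that for each $*=\nm,\fs,\lin$,
\[
\big(\sqrt N(\hat\tau_*-\tau),\ M,\ \sqrt N\,\se_*\big)\ \rs\
\big(\sigma\epsilon+b_*D_1,\ \|D\|^2,\ s_*\big).
\]
\end{lemma}

The asymptotic variance of $\hat\tau_*$ is thus $v_*=\sigma^2+b_*^2$. The
constants satisfy $b_\lin=0$, so that $\sigma^2=v_\lin$ and
$b_*^2=v_*-v_\lin$.

\subsection{Preliminary-test procedure}

Fix a threshold $a\ge0$. For $*=\fs,\lin$, define
\[
(\hat\tau_{\pt,*},\se_{\pt,*},\CI_{\pt,*})=
\begin{cases}
(\hat\tau_\nm,\se_\nm,\CI_\nm)&\text{if }M<a,\\
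(\hat\tau_*,\se_*,\CI_*)&\text{if }M\ge a.
\end{cases}
\]
Let $A=\{\|D\|^2<a\}$ be the limiting event of balance, and let
$\pi_a=\pr(A)$.

\section{Estimation after the preliminary test}

\subsection{Efficiency of the point estimators}

Proposition~\ref{prop:limit} below expresses five marginal limits through
the same pair $(\epsilon,D)$.

\begin{proposition}\label{prop:limit}
Each estimator $\hat\tau$ in the following table satisfies
$\sqrt N(\hat\tau-\tau)\rs\sigma\epsilon+BD_1$, where $B$ is the function of
$D$ given in its column:
\[
\begin{array}{l|ccccc}
&\hat\tau_\lin&\hat\tau_{\pt,\lin}&\hat\tau_\nm&\hat\tau_{\pt,\fs}
&\hat\tau_\fs\\\hline
B\text{ on }A&0&b_\nm&b_\nm&b_\nm&b_\fs\\
B\text{ on }A^c&0&0&b_\nm&b_\fs&b_\fs
\end{array}
\]
\end{proposition}

Splitting on $A$ and $A^c$ recovers the mixtures in Proposition 1 of ZD. We
leave the limits unsplit. Given $D$, each is the same centered normal
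variable moved by $BD_1$, and a longer move leaves less mass in any interval
centered at zero. This gives the main theorem.

\begin{theorem}\label{thm:eff}
For every $a\ge0$:
\begin{enumerate}
\item[(i)] $\hat\tau_\lin\succeq\hat\tau_{\pt,\lin}$ and
$\hat\tau_\lin\succeq\hat\tau_{\pt,\fs}$.
\item[(ii)] $\hat\tau_{\pt,\lin}\succeq\hat\tau_\nm$ and
$\hat\tau_{\pt,\lin}\succeq\hat\tau_{\pt,\fs}$.
\item[(iii)] $\hat\tau_{\pt,\fs}$ is strictly less efficient than
$\hat\tau_\nm$ if and only if $v_\fs>v_\nm$, and such populations exist for
every $J$.
\end{enumerate}
\end{theorem}

\subsection{Coverage of the confidence intervals}

Now let $a>0$, since $a=0$ is the rule that always adjusts. The effect of
the test on coverage is measured by
\[
\Delta(\sigma,b,t)=\pr(|\sigma\epsilon+bD_1|\le t,\ A)
-\pi_a\,\pr(|\sigma\epsilon+bD_1|\le t).
\]

\begin{lemma}\label{lem:delta}
Let $\sigma\ge0$ and $t>0$. Then $\Delta(\sigma,0,t)=0$, and
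$\Delta(\sigma,b,t)>0$ for all $b>0$.
\end{lemma}

Put $\Delta_*=\Delta(\sigma,b_*,qs_*)$ and
$C_*=\pr(v_*^{1/2}|\epsilon|\le qs_*)$.

\begin{theorem}\label{thm:cov}
Assume $a>0$ and $s_\lin>0$. For $*=\fs,\lin$,
\begin{equation}\label{eq:cov}
\lim_{N\to\infty}\pr(\tau\in\CI_{\pt,*})
=\pi_aC_\nm+(1-\pi_a)C_*+\Delta_\nm-\Delta_* .
\end{equation}
\begin{enumerate}
\item[(i)] $\CI_{\pt,\lin}$ is overconservative: its limiting coverage is at
least $1-\alpha$, and exceeds $1-\alpha$ whenever $v_\nm>v_\lin$. With
constant effects, it equals $1-\alpha$ if and only if $v_\nm=v_\lin$.
\item[(ii)] The same holds for $\CI_{\pt,\fs}$ if $e_0=e_1=1/2$ or the
effects are constant. For every $(J,a,\alpha)$, however, there are
populations for which its limiting coverage is below $1-\alpha$.
\item[(iii)] Up to $o_\pr(N^{-1/2})$, $\CI_\lin$ is the shortest of the five
intervals, and $\CI_{\pt,\lin}$ is no longer than $\CI_\nm$. For some
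populations, $\CI_{\pt,\fs}$ is longer than $\CI_\nm$ on $\{M\ge a\}$ by a
factor whose limit exceeds one.
\end{enumerate}
\end{theorem}

The assumption $s_\lin>0$ is implicit in ZD, whose coverage formulas divide
by $s_\lin^2$. It cannot simply be dropped. If $Y_i(0)=0$ and
$Y_i(1)=\ind(i=1)$, then all five intervals equal $\{0\}$ and miss
$\tau=1/N$ whenever unit 1 is a control.

\section{Fisher randomization test}

For a statistic $T(Z,Y,X)$, let $p_{\mathrm{frt}}$ be the fraction of
allocations $Z'$ with $N_1$ treated units for which
$|T(Z',Y,X)|\ge|T(Z,Y,X)|$. The observed outcomes $Y$ and the covariates $X$
are held fixed. Theorem~\ref{thm:frt} below shows that the preliminary-test
statistics are asymptotically invalid for the weak null hypothesis $\tau=0$,
with or without studentization.

\begin{theorem}\label{thm:frt}
Fix $J$, $a>0$, $\alpha\in(0,1)$, and $*\in\{\fs,\lin\}$. Let $T$ be
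$\hat\tau_{\pt,*}$ or $\hat\tau_{\pt,*}/\se_{\pt,*}$. There are populations
with $\tau=0$ for which
$\liminf_{N\to\infty}\pr(p_{\mathrm{frt}}\le\alpha)>\alpha$.
\end{theorem}

Our populations are bounded and have convergent moments of every order, so
they also meet the extra moment condition that ZD impose for this test.

\section{Discussion}

The proof of Theorem~\ref{thm:eff} works conditionally on $D$, so its
comparisons also hold given the result of the balance test. By
\eqref{eq:split}, the limiting coverage of $\CI_*$ is $C_*+\Delta_*/\pi_a$
given $M<a$, and $C_*-\Delta_*/(1-\pi_a)$ given $M\ge a$. These observations
recover the conditional Theorems 4 and 5 of ZD. We have not revisited their
conditional randomization test or their corrected procedures.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function
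over a symmetric convex set and some probability inequalities.
{\it Proc. Amer. Math. Soc.} 6, 170--176.
\item de Chaisemartin, C. and X. D'Haultf{\oe}uille (2024). Is inference
conditional on not rejecting a pre-test less reliable than unconditional
inference? Preprint.
\item Dharmadhikari, S. and K. Joag-Dev (1988). {\it Unimodality, Convexity,
and Applications}. Academic Press.
\item Freedman, D. A. (2008). On regression adjustments to experimental
data. {\it Adv. Appl. Math.} 40, 180--193.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling
from a finite population. {\it Publ. Math. Inst. Hungar. Acad. Sci.} 5,
361--374.
\item Li, X. and P. Ding (2017). General forms of finite population central
limit theorems with applications to causal inference.
{\it J. Amer. Statist. Assoc.} 112, 1759--1769.
\item Li, X. and P. Ding (2020). Rerandomization and regression adjustment.
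{\it J. R. Stat. Soc. B} 82, 241--268.
\item Li, X., P. Ding, and D. B. Rubin (2018). Asymptotic theory of
rerandomization in treatment-control experiments.
{\it Proc. Natl. Acad. Sci.} 115, 9157--9162.
\item Lin, W. (2013). Agnostic notes on regression adjustments to
experimental data: Reexamining Freedman's critique.
{\it Ann. Appl. Stat.} 7, 295--318.
\item Permutt, T. (1990). Testing for imbalance of covariates in controlled
experiments. {\it Stat. Med.} 9, 1455--1462.
\item Romano, J. P. (1990). On the behavior of randomization tests without a
group invariance assumption. {\it J. Amer. Statist. Assoc.} 85, 686--692.
\item Royen, T. (2014). A simple proof of the Gaussian correlation
conjecture extended to some multivariate gamma distributions.
{\it Far East J. Theor. Stat.} 48, 139--145.
\item Sarfati, R. and V. Vilfort (2026). Integrating diagnostic checks into
estimation. arXiv:2604.16690.
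\item Senn, S. J. (1989). Covariate imbalance and random allocation in
clinical trials. {\it Stat. Med.} 8, 467--475.
\item Zhao, A. and P. Ding (2021). Covariate-adjusted Fisher randomization
tests for the average treatment effect. {\it J. Econometrics} 225, 278--294.
\item Zhao, A. and P. Ding (2023). A randomization-based theory for
preliminary testing of covariate balance in controlled trials.
arXiv:2307.08203.
\end{list}}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theexample}{S\arabic{example}}
\begin{center}\LARGE Supplementary Material\end{center}

Section~\ref{sec:const} defines the constants and evaluates them in an
example. Section~\ref{sec:lem} proves the two lemmas, and
Sections~\ref{sec:main} and~\ref{sec:frt} prove the remaining results.
Replacing $x_i$ by $\av{xx^\top}^{-1/2}x_i$ preserves Condition~\ref{cond}
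and changes none of $\hat\tau_*$, $\se_*$, and $M$. We therefore assume
$\av{xx^\top}=I_J$.

\section{Explicit constants and an example}\label{sec:const}

Let $\gamma_z=\av{xY(z)}$. Define the population slopes and residuals
\[
\beta_{z,\nm}=0,\quad
\beta_{z,\fs}=e_0\gamma_0+e_1\gamma_1,\quad
\beta_{z,\lin}=\gamma_z,\qquad
r_*(z)=Y(z)-\av{Y(z)}-x^\top\beta_{z,*},
\]
suppressing the unit index. Put
$\psi_*=\{e_0r_*(1)+e_1r_*(0)\}/\sqrt{e_0e_1}$. Then $r_\lin(z)$ and
$\psi_\lin$ are orthogonal to $1$ and $x$, and
$\psi_*=\psi_\lin+c_*^\top x$ with
\[
c_\nm=\frac{e_0\gamma_1+e_1\gamma_0}{\sqrt{e_0e_1}},\qquad
c_\fs=\frac{(e_0-e_1)(\gamma_1-\gamma_0)}{\sqrt{e_0e_1}},\qquad c_\lin=0 .
\]
The constants in Lemma~\ref{lem:joint} are the following limits, which exist
by Condition~\ref{cond}:
\begin{equation}\label{eq:constants}
\sigma^2=\lim\av{\psi_\lin^2},\qquad b_*=\lim\|c_*\|,\qquad
s_*^2=\lim\sum_{z=0,1}\av{r_*(z)^2}/e_z .
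\end{equation}
Orthogonality gives $v_*=\lim\av{\psi_*^2}$ and
$\av{r_*(z)^2}\ge\av{r_\lin(z)^2}$. Expanding the squares, we get
\begin{equation}\label{eq:s}
s_*^2=v_*+\lim\av{\{r_*(1)-r_*(0)\}^2},\qquad s_*\ge s_\lin .
\end{equation}
Equal arm sizes give $b_\fs=0$. Constant effects give $\gamma_0=\gamma_1$
and $r_*(0)=r_*(1)$, hence $b_\fs=0$ and $s_*^2=v_*$.

\begin{example}\label{ex}
For $N>2J+2$, let $x_{i1},\ldots,x_{iJ},\xi_i$ be the numbers
$\sqrt2\cos(2\pi ij/N)$ for $j=1,\ldots,J+1$. These variables are bounded,
centered, and orthonormal, and their moments of every order converge as
Riemann sums. Let $e_1<1/2$ converge to a point of $(0,1/2)$, and set
\[
Y_i(1)=\sqrt{e_0e_1}\,\xi_i+e_1\delta x_{i1},\qquad
Y_i(0)=\sqrt{e_0e_1}\,\xi_i-e_0\delta x_{i1},\qquad
\delta=\frac{\sqrt{e_0e_1}}{e_0-e_1}.
\]
Then $\tau_i=\delta x_{i1}$, $\tau=0$, $\psi_\lin=\xi$, $c_\nm=0$, and
$c_\fs=(1,0,\ldots,0)^\top$. Writing $e_z$ and $\delta$ also for their
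limits, we have
\[
\sigma=1,\quad b_\nm=0,\quad b_\fs=1,\qquad
s_\lin^2=1,\quad s_\nm^2=1+\delta^2,\quad s_\fs^2=2+\delta^2 .
\]
Choosing the limit of $e_1$ small makes $\delta$ as small as we wish.
\end{example}

\section{Lemmas}\label{sec:lem}

\subsection{Simple random sampling}

We use two standard facts about fixed arrays $(f_i)_{i=1}^N$. Write
$G(f)=(Ne_0e_1)^{-1/2}\sum_iZ_if_i$.
\begin{enumerate}
\item[(a)] The arm average $\av f_z$ has mean $\av f$ and variance at most
$\av{f^2}/N_z$.
\item[(b)] If $e_1$ has a limit in $(0,1)$, $\av f=0$, $\av{f^2}\to v$, and
$\max_if_i^2=o(N)$, then $G(f)\rs\mathcal N(0,v)$.
\end{enumerate}
For $v>0$, (b) is the theorem of H\'ajek (1960); see Li and Ding (2017,
Theorem 1). For $v=0$ it follows from (a). Its last hypothesis holds when
$\av{f^4}$ is bounded, because $\max_if_i^2\le(N\av{f^4})^{1/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
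Reparametrize the three regressions so that the regressor vector $w_i$ is
\[
(Z_i,1-Z_i),\qquad (Z_i,1-Z_i,x_i),\qquad\text{or}\qquad
(Z_i,1-Z_i,Z_ix_i,(1-Z_i)x_i).
\]
The fit in arm $z$ has the form $\hat\mu_z+x^\top\hat\beta_z$, and
$\hat\tau_*=\hat\mu_1-\hat\mu_0$. By (a), the first two moments of
$(x,Y(z))$ in arm $z$ are within $\op$ of their population values. Hence, up
to $\op$, the matrix $W=\av{ww^\top}$ equals $\mathrm{diag}(e_1,e_0)$,
$\mathrm{diag}(e_1,e_0,I_J)$, or $\mathrm{diag}(e_1,e_0,e_1I_J,e_0I_J)$. It
is invertible with probability tending to one, and the normal equations give
$\hat\mu_z=\av{Y(z)}+\op$ and $\hat\beta_z=\beta_{z,*}+\op$.

The fitted residuals $\hat r_i$ sum to zero in each arm, so
\[
\hat\mu_z-\av{Y(z)}=\av{r_*(z)}_z-(\hat\beta_z-\beta_{z,*})^\top\av x_z .
\]
The last term is $o_\pr(N^{-1/2})$ by (a). Since $r_*(0)$ is centered, its
sum over the controls is minus its sum over the treated. Subtracting the two
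arms therefore gives
\[
\sqrt N(\hat\tau_*-\tau)=G(\psi_*)+\op=G(\psi_\lin)+c_*^\top G(x)+\op .
\]
Also, $G(x)$ is a constant multiple of $\hat\tau_x$ and has covariance
$NI_J/(N-1)$, so $M=(1-1/N)\|G(x)\|^2$. By (b), orthogonality, and the
Cram\'er--Wold device, $(G(\psi_\lin),G(x))\rs(\sigma\epsilon,D)$. An
orthogonal change of coordinates turns $(\lim c_*)^\top D$ into $b_*D_1$
while preserving $\|D\|$ and the law of $(\epsilon,D)$. This proves the
convergence of the first two components.

With $\ell=(1,-1,0,\ldots,0)^\top$, the robust standard error is given by
\[
N\se_*^2=\ell^\top W^{-1}\av{\hat r^2ww^\top}W^{-1}\ell .
\]
The middle matrix is $O_\pr(1)$, because the fitted coefficients are
$O_\pr(1)$ and the fourth moments are bounded. As
$W^{-1}\ell=(1/e_1,-1/e_0,0,\ldots,0)^\top+\op$, we get
$N\se_*^2=\sum_z\av{\hat r^2}_z/e_z+\op$. Finally, $\av{\hat r^2}_z$ is a
polynomial in the fitted coefficients and the first two moments in arm $z$,
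so it equals $\av{r_*(z)^2}+\op$. Thus $N\se_*^2=s_*^2+\op$.
\end{proof}

\subsection{Shifting a normal variable}

For $\sigma,t\ge0$,
\begin{equation}\label{eq:shift}
h(u)=\pr(|\sigma\epsilon+u|\le t)\quad
\text{is even and is nonincreasing in }|u|.
\end{equation}
Indeed, if $\sigma=0$ then $h(u)=\ind(|u|\le t)$. If $\sigma>0$ and
$\varphi$ is the density of $\sigma\epsilon$, then $h$ is even by symmetry
and $h'(u)=\varphi(t+u)-\varphi(t-u)\le0$ for $u\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
The case $b=0$ follows from independence. For $b>0$, write $D=RU$, where the
radius $R=\|D\|$ is independent of the direction $U$. By \eqref{eq:shift},
$g(\rho)=\E\,h(b\rho U_1)$ is nonincreasing on $(0,\infty)$. It tends to
$h(0)>0$ as $\rho\to0$ and to $0$ as $\rho\to\infty$. As in Chebyshev's
covariance inequality, write
\[
\Delta(\sigma,b,t)
=\E\big[\{g(R)-g(\sqrt a)\}\{\ind(R<\sqrt a)-\pi_a\}\big].
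\]
The two factors never have opposite signs, and the second is never zero. The
first is nonzero with positive probability, because $g$ has different limits
at $0$ and $\infty$ and $R$ has a positive density on $(0,\infty)$.
\end{proof}

\section{Proofs of the results on efficiency and coverage}\label{sec:main}

\subsection{Point estimators}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Lemma~\ref{lem:joint} covers $\hat\tau_\nm$, $\hat\tau_\fs$, and
$\hat\tau_\lin$. Let $f$ be bounded and continuous, and put
$T_*=\sqrt N(\hat\tau_*-\tau)$. Since $\pr(\|D\|^2=a)=0$,
Lemma~\ref{lem:joint} applies to each term of
\[
\E f\{\sqrt N(\hat\tau_{\pt,*}-\tau)\}
=\E\{f(T_\nm)\ind(M<a)\}+\E\{f(T_*)\ind(M\ge a)\}.
\]
The two limits add up to $\E f(\sigma\epsilon+BD_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Conditioning on $D$ gives $\pr(|\sigma\epsilon+BD_1|\le t)=\E\,h(BD_1)$. By
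\eqref{eq:shift}, an estimator is more efficient than another whenever its
column in Proposition~\ref{prop:limit} is entrywise no larger. Parts (i) and
(ii) thus follow from
\[
(0,0)\le(b_\nm,0)\le(b_\nm,b_\nm),\qquad (b_\nm,0)\le(b_\nm,b_\fs).
\]
For (iii), compare $(b_\nm,b_\fs)$ with $(b_\nm,b_\nm)$. If $v_\fs\le v_\nm$
then $\hat\tau_{\pt,\fs}\succeq\hat\tau_\nm$. If $v_\fs>v_\nm$ then
$\hat\tau_\nm\succeq\hat\tau_{\pt,\fs}$, strictly because the second moments
of the two limits differ by $(v_\fs-v_\nm)\E\{D_1^2\ind(A^c)\}>0$.
Example~\ref{ex} has $v_\fs=2$ and $v_\nm=1$.
\end{proof}

\subsection{Confidence intervals}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
By \eqref{eq:s}, $qs_*>0$, so $|\sigma\epsilon+b_*D_1|$ has no atom at
$qs_*$. Lemma~\ref{lem:joint} then gives, for $*=\nm,\fs,\lin$,
\begin{equation}\label{eq:split}
\pr(\tau\in\CI_*,\,M<a)\to\pi_aC_*+\Delta_*,\qquad
\pr(\tau\in\CI_*,\,M\ge a)\to(1-\pi_a)C_*-\Delta_* .
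\end{equation}
Adding the first limit for $\nm$ to the second for $*$ proves
\eqref{eq:cov}.

By \eqref{eq:s}, each $C_*$ is at least $1-\alpha$, with equality under
constant effects. Suppose $b_*=0$. Then \eqref{eq:cov} is at least
$1-\alpha+\Delta_\nm$, again with equality under constant effects. By
Lemma~\ref{lem:delta}, $\Delta_\nm$ is positive if $v_\nm>v_\lin$ and zero
otherwise. This proves (i), since $b_\lin=0$, and the first claim of (ii),
since $b_\fs=0$ in both of its cases.

In Example~\ref{ex}, $\Delta_\nm=0$. As $\delta\to0$, the right side of
\eqref{eq:cov} for $*=\fs$ tends to
\[
1-\alpha-\Delta(1,1,\sqrt2\,q)<1-\alpha .
\]
Any sufficiently small fixed $\delta$ therefore gives undercoverage.

For (iii), the length of $\CI_*$ is $N^{-1/2}\{2qs_*+\op\}$, and
$\CI_{\pt,*}$ is always one of $\CI_\nm$ and $\CI_*$. We have
$s_\lin\le\min(s_\nm,s_\fs)$ by \eqref{eq:s}, whereas $s_\fs>s_\nm$ in
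Example~\ref{ex}.
\end{proof}

\section{Proof of the result on the randomization test}\label{sec:frt}

\begin{proof}[Proof of Theorem~\ref{thm:frt}]
Multiply the unstudentized statistics by $\sqrt N$, which leaves
$p_{\mathrm{frt}}$ unchanged. For $k>0$, let $F(k)=\lim\pr(|T|\le k)$ and
$H(k)=\pr(|\epsilon|\le k)$. When $\tau=0$, we can read $F(k)$ from
Proposition~\ref{prop:limit} in the unstudentized case, and from
\eqref{eq:cov} with $k$ in place of $q$ in the studentized case.

Following Zhao and Ding (2021), view the randomization distribution as the
sampling distribution in the {\it imputed population}, in which both
potential outcomes of unit $i$ equal $Y_i$. Mark the quantities of this
population with a tilde. In the two cases below it is bounded, and by (a)
its first two moments converge in probability, with $\av Y\to0$. Every
subsequence thus has a further subsequence along which it satisfies
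Condition~\ref{cond} almost surely. Its effects are all zero, so
\[
\tilde v_\nm=\lim\frac{\av{Y^2}}{e_0e_1},\qquad
\tilde b_\nm^2=\lim\frac{\|\av{xY}\|^2}{e_0e_1},\qquad
\tilde b_\fs=0,\qquad \tilde s_*^2=\tilde v_* .
\]
Consequently the randomization distribution function $\hat F(k)$ of $|T|$
converges in probability to $\tilde F(k)$, the value of $F(k)$ at these
constants. On $\{|T|>k\}$ we have $p_{\mathrm{frt}}\le1-\hat F(k)$. It
suffices to find $k$ with
\begin{equation}\label{eq:gap}
F(k)<1-\alpha<\tilde F(k),
\end{equation}
for then $\liminf\pr(p_{\mathrm{frt}}\le\alpha)\ge1-F(k)>\alpha$.

For the unstudentized statistics we use the familiar failure under unequal
variances (Romano, 1990). Take $x$ and $\xi$ from Example~\ref{ex}, with
$Y_i(0)=0$, $Y_i(1)=\xi_i$, and $e_1\to1/4$. All $b_*$ and $\tilde b_*$
vanish, $\sigma^2=3$, and $\tilde\sigma^2=4/3$. Since
$\tilde\sigma<3/2<\sigma$, \eqref{eq:gap} holds at $k=3q/2$.

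For the studentized statistics, use Example~\ref{ex} itself. In probability,
\[
\|\av{xY}\|\to(e_0^2-e_1^2)\delta=\sqrt{e_0e_1},\qquad
\av{Y^2}\to e_0e_1+(e_0^3+e_1^3)\delta^2=e_0e_1(2+\delta^2),
\]
where we used $e_0^3+e_1^3=(e_0-e_1)^2+e_0e_1$. Hence $\tilde b_\nm=1$ and
$\tilde\sigma^2=1+\delta^2$. Let $d(k)=\Delta(1,1,\sqrt2\,k)$, which is
positive by Lemma~\ref{lem:delta}. The function $\Delta$ is continuous on
$\sigma>0$, so as $\delta\to0$, formula \eqref{eq:cov} gives
\[
\tilde F(k)\to H(k)+d(k),\qquad
F(k)\to\begin{cases}H(k)&\text{if }*=\lin,\\
H(k)-d(k)&\text{if }*=\fs.\end{cases}
\]
Choose $k<q$ so close to $q$ that $H(k)<1-\alpha<H(k)+d(k)$. Then
\eqref{eq:gap} holds for every sufficiently small fixed $\delta$.
\end{proof}

\end{document}
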